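\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,caption,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}
\newcommand{\mC}{\mathbf{C}}\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mR}{\mathbf{R}}
\newcommand{\mT}{\mathbf{T}}\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mPhi}{\boldsymbol{\Phi}}
\newcommand{\mLam}{\boldsymbol{\Lambda}}
\newcommand{\mDel}{\boldsymbol{\Delta}}
\newcommand{\be}{\boldsymbol{e}}\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}\newcommand{\bv}{\boldsymbol{v}}
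\newcommand{\bw}{\boldsymbol{w}}\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\low}{low}

\begin{document}

\title{Least Mean Squares Estimation of Graph Signals\\ at the Optimal Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least mean squares (LMS) algorithm for band-limited graph signals is known to be mean-square stable, with steady-state error $O(\mu)$, when the sampling set permits reconstruction and the step-size $\mu$ is small enough. With fixed or probabilistic sampling, its learning rate is set by the smallest eigenvalue of the sampling matrix. We show that the smallest eigenvalue can be replaced by the arithmetic mean of the eigenvalues, for every band whose projector is irreducible. It suffices to substitute a single vertex for the sampling set in a fraction of the iterations that vanishes with $\mu$. The step-size and, to first order, the time-averaged steady-state error are unchanged, and the sampling set need not permit reconstruction. A matching converse shows that the rate is optimal to first order. If the substituted steps may be shortened, the two classical stability conditions reduce to one necessary and sufficient determinant condition. Finally, we determine the optimal settling time under a sampling budget, with and without feedback from the data. For low-pass signals of bandwidth $k$ on $N$ vertices, the gain of a precomputed schedule over the best probabilistic sampling can approach $N/k$.
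\end{abstract}

\section{Introduction}

Graph signal processing describes data on a network through the eigenvectors of an operator such as the graph Laplacian \cite{shuman}. A signal that involves only a few eigenvectors is called band-limited. It can be recovered from its values on a suitable subset of vertices, and the choice of that subset determines the conditioning of the recovery \cite{chen,tsitsvero}.

Di Lorenzo, Barbarossa, Banelli and Sardellitti \cite{source} introduced an LMS algorithm that learns such a signal from a stream of noisy samples. Its behavior depends on a positive semidefinite matrix $\mH$ associated with the sampling set. Their main result \cite[Th.~3]{source} gives mean-square stability when
\begin{equation}\label{old}
\lambda_{\min}(\mH)>0\quad\text{and}\quad 0<\mu<2/\lambda_{\max}(\mH),
\end{equation}
together with a mean-square deviation (MSD) of order $\mu$. For small $\mu$, the initial error decays at the rate $\mu\lambda_{\min}(\mH)$.

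The theory was later extended to distributed processing \cite{distributed} and to vertices sampled independently with prescribed probabilities \cite{optimal}. In \cite[Th.~1]{optimal} the rate is $\mu\lambda_{\min}(\Ex\mH)$ to first order, and the optimal sampling designs of that paper are built on this quantity. To our knowledge, its maximum over the probabilities is the best rate established for the algorithm under a sampling budget. The smallest eigenvalue also governs the standard bound for the randomized Kaczmarz method \cite{strohmer}. Other works change the update. Normalized LMS \cite{spelta} and recursive least squares \cite{optimal} equalize the modes by inverting a matrix, while nonlinear updates address impulsive noise \cite{zhang}.

In control theory, it is known that rotating the state of a linear system can equalize its decay rates, so that only the trace matters. This idea underlies vibrational control \cite{meerkov}, stabilization by noise \cite{arnold}, and nonreversible acceleration of diffusions \cite{lelievre}. Bochi and Morris \cite{bochi} exchange fast and slow directions to bring the lower spectral radius of suitably perturbed matrices down to its determinant bound. In these works, the rotation is supplied by an added term or by a perturbation of the matrices. An LMS designer has neither option, since every step applies one of finitely many given symmetric contractions.

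\noindent\textbf{Contribution:} We show that the order in which the vertices are sampled can supply the rotations, with enough precision and at a vanishing cost. The main result, Theorem~\ref{th:main}, starts from any nonempty sampling set and alters it in a small fraction of the iterations. It gives mean-square stability without the first condition in (\ref{old}), an MSD bound free of any condition number, and the rate $\mu\Tr(\mH)/k$ to first order, where $k$ is the bandwidth. When the band projector has no zero entry, the altered fraction is $O(\mu)$ and the rate is optimal up to $O(\mu^2)$. At equal MSD in white noise, normalized LMS attains only the harmonic mean of the eigenvalues. Theorem~\ref{th:det} treats every step-size, provided that the altered steps may be shortened, and replaces (\ref{old}) by $|\det(\mI-\mu\mH)|\le1$. Theorem~\ref{th:three} shows that the optimal settling times of i.i.d., precomputed and data-driven sampling are governed by the smallest, the mean and the largest eigenvalue, respectively.

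Sec.~II collects notation and an algebraic lemma. Sec.~III constructs the sampling schedules and analyzes the resulting algorithm. Sec.~IV optimizes over all sampling strategies, and Sec.~V evaluates the gain for low-pass signals. Sec.~VI discusses the scope of the results.

\section{Graph Signal Processing Tools}

Consider an undirected weighted graph with vertex set $\cV=\{1,\ldots,N\}$. Let the columns of $\mU\in\mathbb{R}^{N\times k}$, $k\ge2$, be orthonormal Laplacian eigenvectors spanning the band of interest. The band projector is $\mB=\mU\mU^T$. For $\cS\subseteq\cV$, let $\mD_{\cS}$ be the diagonal projector onto the vertices of $\cS$. Write $\bu_i^T$ for the $i$-th row of $\mU$ and put $\mE_i=\bu_i\bu_i^T$. Then
\begin{equation}\label{frame}
\sum_{i\in\cV}\mE_i=\mI,\qquad B_{ij}=\bu_i^T\bu_j .
\end{equation}
The \emph{sampling matrix} of $\cS$ is
\[
\mH_{\cS}=\mU^T\mD_{\cS}\mU=\sum_{i\in\cS}\mE_i,\qquad \mathbf{0}\preceq\mH_{\cS}\preceq\mI .
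\]
Its smallest and mean eigenvalues are
\begin{equation}
\nu_{\cS}=\lambda_{\min}(\mH_{\cS}),\qquad
\bar\lambda_{\cS}=\frac1k\sum_{i\in\cS}B_{ii}.
\end{equation}
The reconstruction condition of \cite{source} is equivalent to $\nu_{\cS}>0$, and requires $|\cS|\ge k$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[\mX,\mY]=\mX\mY-\mY\mX$.

\noindent\textbf{Coupling Between Vertices:} Join two distinct vertices $i,j$ whenever $B_{ij}\ne0$. \emph{We assume throughout that the resulting graph is connected}, i.e., that $\mB$ is irreducible. Otherwise $\mB$ is block diagonal, and the algorithm splits into independent recursions that can be studied separately. Since $B_{ii}=\sum_jB_{ij}^2$, the assumption implies $0<B_{ii}<1$ for all $i$.

Let $d$ be the smallest odd integer not less than the diameter of this graph. Thus $d=1$ when $\mB$ has no zero entry. Let $\beta$ be the smallest modulus of a nonzero entry of $\mB$. We call a constant \emph{moderate} if it lies between $1$ and $(N/\beta)^{\kappa}$, where $\kappa$ depends only on $d$.

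A \emph{bracket} of length one is a matrix $\mE_i$. A bracket of length $p+1$ is a matrix $[\mZ,\mE_i]$, where $\mZ$ is a bracket of length $p$.

\begin{lemma}\label{lem:brackets}
Every $\mY\in\mathbb{R}^{k\times k}$ is a sum of at most $3N^2$ terms $\gamma\mZ$, where $\mZ$ is a bracket of length at most $d+2$ and $|\gamma|\le\beta^{-d-1}\|\mY\|$. If $\mY$ is skew-symmetric, lengths between $2$ and $d+1$ suffice.
\end{lemma}

\begin{proof}
By (\ref{frame}), $\mY=\sum_{i,j}y_{ij}\bu_i\bu_j^T$, where $y_{ij}=\bu_i^T\mY\bu_j$ and $|y_{ij}|\le\|\mY\|$. The terms with $i=j$ already have the required form. Put $\mT^{\pm}_{ij}=\bu_i\bu_j^T\pm\bu_j\bu_i^T$. Then $\bu_i\bu_j^T=(\mT^+_{ij}+\mT^-_{ij})/2$, and a skew-symmetric $\mY$ equals $\sum_{i<j}y_{ij}\mT^-_{ij}$.

For $i\ne j$, take a shortest path $i=i_0,\ldots,i_\ell=j$, so that $\ell\le d$. Since $B_{i\,i_{a+1}}=0$ for $1\le a<\ell$, multiplication gives
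\[
[\mE_i,\mE_{i_1}]=B_{i\,i_1}\mT^-_{i\,i_1},\quad
[\mT^{\pm}_{i\,i_a},\mE_{i_{a+1}}]=B_{i_ai_{a+1}}\mT^{\mp}_{i\,i_{a+1}}.
\]
Hence a bracket of length $\ell+1$ equals $b\mT^-_{ij}$ for odd $\ell$, and $b\mT^+_{ij}$ for even $\ell$, with $|b|\ge\beta^\ell$. The other sign is obtained from
\begin{align*}
[\mT^+_{ij},\mE_i]&=-B_{ii}\mT^-_{ij},\\
[\mT^-_{ij},\mE_i]&=2B_{ij}\mE_i-B_{ii}\mT^+_{ij}.
\end{align*}
Thus $\bu_i\bu_j^T$ is a combination of at most three brackets of length at most $d+2$, with coefficients bounded by $\beta^{-d-1}$. Moreover, $\mT^-_{ij}$ is a multiple of one bracket, with the same bound on the coefficient. That bracket has length $\ell+1$ for odd $\ell$ and $\ell+2$ for even $\ell$. Both are at most $d+1$, because $d$ is odd.
\end{proof}

\section{LMS Estimation with Scheduled Sampling}

Let $\bx_0=\mU\bs_0$ be the unknown signal. A \emph{schedule} is a sequence of sets $\cS[n]\subseteq\cV$. At time $n$ we observe
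\[
\by[n]=\mD_{\cS[n]}(\bx_0+\bv[n]),
\]
where the vectors $\bv[n]$ are independent, with zero mean and covariance $\mC_v$. Put $\sigma^2=\lambda_{\max}(\mC_v)$ and $\sigma_-^2=\lambda_{\min}(\mC_v)$. We take the data to be real. Theorems~\ref{th:noise}--\ref{th:det} also hold for complex data, with the same real $\mU$ and Hermitian covariances.

Starting from a fixed band-limited $\bx[0]$, the algorithm of \cite{source} computes
\begin{equation}\label{lms}
\bx[n+1]=\bx[n]+\mu\,\mB\mD_{\cS[n]}(\by[n]-\bx[n]).
\end{equation}
The vector $\be[n]=\mU^T(\bx[n]-\bx_0)$ has the same norm as the estimation error. With $\mA[n]=\mI-\mu\mH_{\cS[n]}$, it obeys
\begin{equation}\label{error}
\be[n+1]=\mA[n]\be[n]+\mu\,\mU^T\mD_{\cS[n]}\bv[n].
\end{equation}
The \emph{transition matrix} is $\mPhi[n]=\mA[n-1]\cdots\mA[0]$, and the \emph{learning rate} is $\liminf_n(-n^{-1}\log\|\mPhi[n]\|)$. For a deterministic schedule, we call the algorithm \emph{mean-square stable} if $\mPhi[n]\to\mathbf{0}$ and the covariance $\mP[n]$ of $\be[n]$ stays bounded.

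\subsection{Mean-Square Analysis}

We first bound the contribution of the noise uniformly over all schedules. The argument is a matrix form of the usual energy balance for adaptive filters \cite{sayed}, and does not use irreducibility.

\begin{theorem}\label{th:noise}
Consider a deterministic schedule with $\mH_{\cS[n]}\preceq\delta\mI$ for all $n$, and let $0<\mu<2/\delta$. Then
\[
\Ex\|\be[n]\|^2=\|\mPhi[n]\be[0]\|^2+\Tr\mP[n].
\]
Moreover, with $\mY[n]=\mI-\mPhi[n]\mPhi[n]^T$,
\begin{equation}\label{sandwich}
\frac{\mu\sigma_-^2}{2}\,\mY[n]\preceq\mP[n]\preceq\frac{\mu\sigma^2}{2-\mu\delta}\,\mY[n].
\end{equation}
\end{theorem}

\begin{proof}
The first identity holds because $\Ex\be[n]=\mPhi[n]\be[0]$. Dropping the time index from $\mA$, $\mD$ and $\mH$, we have
\begin{align}
\mP[n+1]&=\mA\mP[n]\mA+\mu^2\mU^T\mD\mC_v\mD\mU,\label{cov}\\
\mY[n+1]&=\mA\mY[n]\mA+\mu\mH(2\mI-\mu\mH).\nonumber
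\end{align}
The last term of the first line lies between $\mu^2\sigma_-^2\mH$ and $\mu^2\sigma^2\mH$. The last term of the second lies between $\mu(2-\mu\delta)\mH$ and $2\mu\mH$. Both recursions start at zero, so (\ref{sandwich}) follows by induction.
\end{proof}

For a fixed set satisfying (\ref{old}), this recovers the stability and the $O(\mu)$ bound of \cite{source}. For $\mu\le1$, every schedule satisfies
\begin{equation}\label{basic}
\|\mA[n]\|\le1,\qquad \mP[n]\preceq\frac{\mu\sigma^2}{2-\mu}\,\mI\preceq\mu\sigma^2\mI .
\end{equation}
We can therefore design the schedule by looking at $\mPhi[n]$ alone. Concavity gives
\begin{equation}\label{concave}
1-\mu h\ge(1-\mu)^h\qquad(0\le h\le1,\ 0<\mu<1).
\end{equation}
Applying this to the eigenvalues of each sampling matrix, and using the arithmetic--geometric mean inequality, we find
\begin{align}
\|\mPhi[n]\|^2&\ge\frac1k\|\mPhi[n]\|_F^2\ge(\det\mPhi[n])^{2/k}\nonumber\\
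&\ge(1-\mu)^{2\sum_{l<n}\bar\lambda_{\cS[l]}}.\label{converse}
\end{align}
We now construct schedules that nearly attain this bound.

\subsection{Steering Properties}

Let $\mA=\mI-\mu\mH_{\cS}$, with orthonormal eigenvectors $\bw_1,\ldots,\bw_k$. Define $\mR_\circ$ by $\mR_\circ\bw_a=\bw_{a+1}$ for $a<k$ and $\mR_\circ\bw_k=(-1)^{k-1}\bw_1$. This is a rotation, i.e., an orthogonal matrix of determinant one. Under $k$ applications of $\mA^q\mR_\circ$, each $\bw_a$ meets every eigenvalue of $\mA^q$ once. Hence
\begin{equation}\label{cycle}
(\mA^q\mR_\circ)^k=(-1)^{k-1}(\det\mA)^q\,\mI .
\end{equation}
To use (\ref{cycle}) we must produce $\mR_\circ$ from LMS steps. We must also control the error of that approximation, which $\mA^q$ amplifies exponentially in $q$ relative to the desired product.

A \emph{word} of length $L$ is a product of $L$ matrices of the form $\mA_i=\mI-\mu\mE_i$. It is the transition matrix of $L$ instants at which one vertex is sampled. The next lemma uses the group commutators familiar from Chow's theorem \cite{montgomery} and the Solovay--Kitaev algorithm \cite{dawson}. These require inverses, which (\ref{frame}) provides: sampling all vertices other than $i$ approximately undoes a sample at $i$, up to a scalar.

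\begin{lemma}\label{lem:words}
There is a moderate $K_1$ with the following property. Let $0<\mu\le s\le1/K_1$. In each case below, some word of length at most $K_1s/\mu$ equals $c(\mI+\mY+\mDel)$, with $0<c\le1$.
\begin{enumerate}
\item[(a)] If $\|\mY\|_F\le s^{d+2}$, one can achieve
\[\|\mDel\|_F\le K_1(\mu+s^{d+3}).\]
\item[(b)] If $\mY$ is skew-symmetric and $\|\mY\|_F\le s^{d+1}$, one can achieve
\[\|\mDel\|_F\le K_1(\mu s+s^{d+2}).\]
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants are moderate and independent of $K_1$, which we take to be at least $N$ and $\beta^{-d-1}$. Put $\bar\mA_i=\prod_{j\ne i}\mA_j$, in any order. By (\ref{frame}),
\[
\mA_i=e^{-\mu\mE_i}+O(\mu^2),\qquad e^{\mu}\bar\mA_i=e^{\mu\mE_i}+O(\mu^2).
\]
All four matrices have norm at most $e^\mu$. If $t\in[0,1]$ is a multiple of $\mu$, telescoping gives
\begin{equation}\label{trotter}
\begin{aligned}
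\mA_i^{t/\mu}&=e^{-t\mE_i}+O(\mu t),\\
\bar\mA_i^{t/\mu}&=e^{-t}\big(e^{t\mE_i}+O(\mu t)\big).
\end{aligned}
\end{equation}

Associate with each bracket a matrix function of $t$, by
\[
\mF_{\mE_i}=e^{t\mE_i},\qquad
\mF_{[\mZ,\mE_i]}=\mF_{\mZ}\mF_{\mE_i}\mF_{\mZ}^{-1}\mF_{\mE_i}^{-1}.
\]
If $\mZ$ has length $p\le d+2$, then $\mF_{\mZ}$ and its inverse are products of at most $3^p$ factors $e^{\pm t\mE_i}$. The identity
\[
\mF\mG\mF^{-1}\mG^{-1}=\mI+[\mF-\mI,\mG-\mI]\,\mF^{-1}\mG^{-1}
\]
shows by induction that $\mF_{\mZ}^{\pm1}=\mI\pm t^p\mZ+O(t^{p+1})$. Replace each factor by the word in (\ref{trotter}). For either sign, we obtain a word of length $O(t/\mu)$ equal to
\begin{equation}\label{one}
c\big(\mI\pm t^p\mZ+O(t^{p+1}+\mu t)\big),\qquad 0<c\le1.
\end{equation}

In case (a), put $r=d+2$ and $\zeta=\mu+s^{r+1}$. In case (b), put $r=d+1$ and $\zeta=\mu s+s^{r+1}$. Consider a term $\gamma\mZ$ from Lemma~\ref{lem:brackets}, of length $p\le r$. The number $t_*=|\gamma|^{1/p}$ satisfies $t_*\le\beta^{-d-1}s\le1$. With $t=\mu\lfloor t_*/\mu\rfloor$,
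\[
t^{p+1}\le|\gamma|t_*=O(s^{r+1}),\qquad 0\le|\gamma|-t^p\le p\mu t_*^{p-1}.
\]
The last quantity is $O(\mu)$ in case (a). It is $O(\mu s)$ in case (b), where $p\ge2$. Thus (\ref{one}) gives a word of length $O(s/\mu)$ equal to $c(\mI+\gamma\mZ+O(\zeta))$.

Multiply these words, of which there are at most $3N^2$. After removal of the scalars, their distances from $\mI$ sum to $O(s^r+\zeta)=O(s)$. This is at most one if $K_1$ is a large enough moderate constant. The product is then a scalar in $(0,1]$ times
\[
\mI+\mY+O\big(\zeta+(s^r+\zeta)^2\big)=\mI+\mY+O(\zeta).
\]
Enlarging $K_1$ completes the proof.
\end{proof}

The skew-symmetric corrections in (b) are the more accurate ones. They suffice to cancel the entries of the error that $\mA$ amplifies, because those entries lie on one side of the diagonal.

\begin{lemma}\label{lem:steer}
There is a moderate $K_2$ with the following property. Let $0<\mu\le1/K_2$, $\cS\subseteq\cV$ and $\mA=\mI-\mu\mH_{\cS}$. Let $\mR$ be a rotation, and let $q\ge0$ and $J\ge1$ be integers. There is a finite schedule made of $Jq$ instants that use $\cS$ and at most
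\[
K_2J\big(\mu^{-1}+\mu^{1/d}q\big)
\]
single-vertex instants, whose transition matrix is
\[
c\,(\mI+\mX)(\mA^q\mR)^J,\qquad 0<c\le1,\quad\|\mX\|\le1.
\]
\end{lemma}

\begin{proof}
Implied constants are again moderate. Work in an orthonormal basis in which $\mA$ is diagonal, with entries $1-\mu\le a_1\le\cdots\le a_k\le1$. Let $\low(\mX)$ be the strictly lower triangular part of $\mX$. Set
\[
s_0=\frac1{400K_1},\qquad\varepsilon=s_0^{d+2},\qquad\eta_0=\Big(\frac{\mu}{s_0}\Big)^{(d+1)/d},
\]
and assume $\mu\le s_0\varepsilon/80$, so that $\eta_0\le\varepsilon/80$.

We extend the schedule step by step, writing its transition matrix as $c(\mI+\mX)\mLam$. Here $\mLam$ is the part of the target product realized so far. Initially $c=1$, $\mX=\mathbf{0}$ and $\mLam=\mI$. Appending a word from Lemma~\ref{lem:words}, with $\mLam$ unchanged, keeps $c\in(0,1]$ and replaces $\mX$ by
\begin{equation}\label{update}
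\mX'=\mX+\mY+\mDel+(\mY+\mDel)\mX .
\end{equation}
We use four operations.

\emph{1) Trim.} Suppose $\|\mX\|_F\le\varepsilon$ and $\eta=\|\low(\mX)\|_F>\eta_0$. Take
\[
\mY=\low(\mX)^T-\low(\mX),\qquad s=(2\eta)^{1/(d+1)}.
\]
Then $s\le s_0$, $\mu\le s_0s^d\le s$ and $\|\mY\|_F=\sqrt2\,\eta\le s^{d+1}$. Lemma~\ref{lem:words}(b) applies and gives
\[
\|\mDel\|_F\le2K_1s_0s^{d+1}=\eta/100 .
\]
Since $\low(\mX+\mY)=\mathbf{0}$, (\ref{update}) yields
\[
\|\low(\mX')\|_F\le\eta/2,\qquad\|\mX'-\mX\|_F\le2\eta .
\]
A trim repeats this step until $\|\low(\mX)\|_F\le\eta_0$. If $\eta$ is the initial value, the changes in $\mX$ sum to at most $4\eta$. All steps are therefore valid when $\|\mX\|_F+4\eta\le\varepsilon$ initially. The lengths of the words are bounded by a geometric series with sum $O(\eta^{1/(d+1)}/\mu)$.

\emph{2) Refresh.} Suppose $\|\mX\|_F\le\varepsilon$. Apply Lemma~\ref{lem:words}(a) with $\mY=-\mX$ and $s=s_0$. Then $\|\mDel\|_F\le\varepsilon/200$, and (\ref{update}) gives
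\[
\|\mX'\|_F\le\varepsilon/200+2\varepsilon^2\le\varepsilon/100.
\]
Follow this by a trim. The whole operation takes $O(1/\mu)$ instants, and leaves $\|\mX\|_F\le\varepsilon/20$ and $\|\low(\mX)\|_F\le\eta_0$.

The last two operations start and end in a state where
\begin{equation}\label{ready}
\|\mX\|_F\le\varepsilon/4,\qquad\|\low(\mX)\|_F\le\eta_0 .
\end{equation}

\emph{3) Turn.} The rotation $\mR$ has a skew-symmetric logarithm of norm at most $\pi$. Hence $\mR=\mQ^g$, where $g=\lceil2\pi\sqrt k/\varepsilon\rceil$ is moderate and $\mQ$ is a rotation with $\|\mQ-\mI\|_F\le\varepsilon/2$. Without changing the schedule, replace $\mLam$ by $\mQ\mLam$ and $\mX$ by $(\mI+\mX)\mQ^T-\mI$. The new $\mX$ has Frobenius norm at most $3\varepsilon/4$. Then refresh. Performing $g$ turns replaces $\mLam$ by $\mR\mLam$ and takes $O(1/\mu)$ instants.

\emph{4) Run.} Use $\cS$ for $h\le\lceil1/\mu\rceil$ instants. Replace $\mLam$ by $\mA^h\mLam$ and $\mX$ by $\mA^h\mX\mA^{-h}$. Entry $(i,j)$ of $\mX$ is multiplied by $(a_i/a_j)^h$. This factor is at most one for $i\le j$, and at most $(1-\mu)^{-1/\mu-1}\le8$ for $i>j$. Thus $\|\low(\mX)\|_F\le8\eta_0$, and $\|\mX\|_F$ has grown by at most $8\eta_0$. Now trim. The total growth of $\|\mX\|_F$ is at most $40\eta_0\le\varepsilon/2$, so the trim is valid. Its length is
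\begin{equation}\label{runcost}
O\big(\eta_0^{1/(d+1)}/\mu\big)=O\big(\mu^{1/d-1}\big).
\end{equation}
If now $\|\mX\|_F>\varepsilon/4$, refresh. This restores (\ref{ready}). Such a refresh comes at least $\varepsilon/(200\eta_0)$ runs after the preceding refresh. Its cost per run is therefore $O(\eta_0/\mu)$, which is within (\ref{runcost}).

To multiply $\mLam$ by $\mA^q\mR$, perform $g$ turns and then at most $1+\mu q$ runs whose values of $h$ sum to $q$. The number of single-vertex instants is
\[
O(1/\mu)+(1+\mu q)\,O(\mu^{1/d-1})=O(\mu^{-1}+\mu^{1/d}q).
\]
Repeating this $J$ times proves the lemma.
\end{proof}

Algorithm 1 summarizes the construction. It uses no observations and can be executed offline.

\begin{algorithm}[t]
\caption*{\textbf{Algorithm 1: Construction of a sampling schedule}}
\textit{Input:} $\mU$, $\cS$, $\mu$, a rotation $\mR$, integers $q$ and $J$.

\textit{Output:} the schedule of Lemma~\ref{lem:steer}.

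Set $\mX=\mathbf{0}$ and repeat $J$ times:
\begin{enumerate}
\item Perform $g$ turns.
\item Split $q$ into parts equal to $\lceil1/\mu\rceil$ and at most one smaller part. Perform one run for each part.
\end{enumerate}
\end{algorithm}

\subsection{Learning Rate and Steady-State Performance}

We can now state the main result. When $\nu_{\cS}>0$, let ${\rm MSD}_{\cS}$ be the limit of $\Ex\|\be[n]\|^2$ under the fixed set $\cS$, which is the quantity computed in \cite{source}.

\begin{theorem}\label{th:main}
There are moderate constants $K$ and $1/\mu_0$ such that, for every nonempty $\cS\subseteq\cV$ and every $0<\mu\le\mu_0$, some deterministic schedule has the following properties.
\begin{enumerate}
\item[(a)] It uses $\cS$ except on a set of instants of upper density at most $K\mu^{1/d}$, at which it uses a single vertex.
\item[(b)] Algorithm (\ref{lms}) is mean-square stable and, for all $n$,
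\begin{equation}\label{mainbound}
\Ex\|\be[n]\|^2\le e^{-\psi[n]}\|\be[0]\|^2+\frac{\mu k\sigma^2}{2-\mu},
\end{equation}
where
\[
\psi[n]=2\mu n\big(\bar\lambda_{\cS}-K\mu^{1/d}\big)-K\big(1+\sqrt{\mu n}\big).
\]
\item[(c)] If $\nu_{\cS}>0$, then
\begin{multline*}
\limsup_{n\to\infty}\frac1n\sum_{l<n}\big|\Ex\|\be[l]\|^2-{\rm MSD}_{\cS}\big|\\
\le4Kk\sigma^2\mu^{1+1/d}/\nu_{\cS}.
\end{multline*}
\end{enumerate}
Conversely, a schedule that differs from $\cS$ on a set of upper density $f$ has learning rate at most $(\bar\lambda_{\cS}+f)\log\frac1{1-\mu}$.
\end{theorem}

\begin{proof}
\emph{Finite horizon.} Put $K_3=kK_2+k+1$. We claim that, for each $n$, some schedule of length $n$ uses $\cS$ except at no more than $K_3(\mu^{-1}+\mu^{1/d}n)$ single-vertex instants, and satisfies
\begin{equation}\label{finite}
\|\mPhi[n]\|\le\exp\big\{K_3-\mu n(\bar\lambda_{\cS}-K_3\mu^{1/d})\big\}.
\end{equation}
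If $n<kK_2/\mu$, the right side exceeds one and we use $\cS$ throughout. Otherwise put
\[
q=\left\lfloor\frac{n-kK_2/\mu}{k(1+K_2\mu^{1/d})}\right\rfloor .
\]
Lemma~\ref{lem:steer}, with $J=k$ and $\mR=\mR_\circ$, gives a schedule of length at most $n$ whose number of single-vertex instants is within the claimed bound. Complete it with instants that use $\cS$. By (\ref{basic}) and (\ref{cycle}),
\[
\|\mPhi[n]\|\le2(\det\mA)^q\le2e^{-\mu kq\bar\lambda_{\cS}}.
\]
Since $kq\ge n-K_2\mu^{1/d}n-kK_2/\mu-k$ and $\bar\lambda_{\cS}\le1$, this proves (\ref{finite}).

\emph{Parts (a) and (b).} Concatenate such schedules, with lengths $n_j=j\lceil1/\mu\rceil$ for $j=1,2,\ldots$. If $J$ of them are complete at time $n$, then $J\le\sqrt{2\mu n}$ and $n_{J+1}\le2(J+1)/\mu$. The number of exceptional instants before $n$ is at most
\[
K_3\big((J+1)/\mu+\mu^{1/d}(n+n_{J+1})\big).
\]
Their upper density is thus at most $K_3\mu^{1/d}$. Applying (\ref{finite}) to the complete blocks and (\ref{basic}) to the incomplete one gives
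\[
\log\|\mPhi[n]\|\le K_3J+2(J+1)-\mu n(\bar\lambda_{\cS}-K_3\mu^{1/d}).
\]
With $K=3(K_3+2)$, Theorem~\ref{th:noise} yields (\ref{mainbound}). Choose $\mu_0\le1/K_2$ with moderate reciprocal and $K\mu_0^{1/d}\le\beta/(2k)$. Since $\bar\lambda_{\cS}\ge\beta/k$, it follows that $\mPhi[n]\to\mathbf{0}$.

\emph{Part (c).} Let $\mP_{\cS}$ be the fixed point of (\ref{cov}) for the set $\cS$, so that ${\rm MSD}_{\cS}=\Tr\mP_{\cS}$. Put $z_n=\|\mP[n]-\mP_{\cS}\|$. Both matrices lie between $\mathbf{0}$ and $\mu\sigma^2\mI$, so $z_n\le\mu\sigma^2$. When $\cS$ is used, $z_{n+1}\le(1-\mu\nu_{\cS})z_n$. When a single vertex $i$ is used, (\ref{cov}) gives
\begin{align*}
z_{n+1}&\le z_n+\|\mA_i\mP_{\cS}\mA_i-\mP_{\cS}\|+\mu^2\sigma^2\\
&\le z_n+3\mu^2\sigma^2\le(1-\mu\nu_{\cS})z_n+4\mu^2\sigma^2 .
\end{align*}
Summing over time and using (a), we obtain
\[
\mu\nu_{\cS}\limsup_n\frac1n\sum_{l<n}z_l\le4K\sigma^2\mu^{2+1/d}.
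\]
Part (c) follows, since $|\Tr(\mP[n]-\mP_{\cS})|\le kz_n$ and $\mPhi[n]\to\mathbf{0}$.

The converse follows from (\ref{converse}), because $\bar\lambda_{\cS[l]}\le1$ at the exceptional instants.
\end{proof}

For $d=1$, an $O(\mu)$ fraction of altered instants gives the learning rate $\mu\bar\lambda_{\cS}+O(\mu^2)$, and no schedule with such a fraction does better. This holds even when $\cS$ is a single vertex.

It is useful to compare the result with normalized LMS \cite{spelta}, for $\mC_v=\sigma^2\mI$ and $\nu_{\cS}>0$. With step-size $\alpha$, the error of that algorithm obeys
\[
\be[n+1]=(1-\alpha)\be[n]+\alpha\mH_{\cS}^{-1}\mU^T\mD_{\cS}\bv[n],
\]
so its MSD is $\alpha\sigma^2\Tr(\mH_{\cS}^{-1})/(2-\alpha)$. By (\ref{sandwich}), the schedule of Theorem~\ref{th:main} has MSD $\mu k\sigma^2/2+O(\mu^2)$. At equal MSD, normalized LMS therefore has first-order rate $\mu k/\Tr(\mH_{\cS}^{-1})$. This is strictly less than $\mu\bar\lambda_{\cS}$ unless all eigenvalues of $\mH_{\cS}$ coincide.

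\subsection{Stability for Arbitrary Step-Sizes}

Theorem~\ref{th:main} uses the same step-size at every instant. If the exceptional steps may be shortened, the rotation can be produced exactly and $\mu$ need not be small. A \emph{short update} is a step of (\ref{lms}) that samples one vertex, with a step-size in $(0,\min\{\mu,1\}]$.

We use two standard facts from control on Lie groups \cite{js}. Let $GL^+$ be the group of real $k\times k$ matrices of positive determinant, and suppose that $\mZ_1,\ldots,\mZ_N$ generate $\mathbb{R}^{k\times k}$ as a Lie algebra. First, the finite products of matrices $e^{t\mZ_i}$, $t\in\mathbb{R}$, fill $GL^+$. Second, the products with $t\ge0$ form a set with nonempty interior.

\begin{theorem}\label{th:det}
Let $\cS\subseteq\cV$, $\mu>0$ and $\mA=\mI-\mu\mH_{\cS}$. If
\begin{equation}\label{detcond}
|\det\mA|\le1,
\end{equation}
there is a finite list of short updates such that, for every $q\ge1$, alternating the list with $q$ iterations that use $\cS$ and $\mu$ is mean-square stable. The asymptotic contraction factor per iteration tends to $|\det\mA|^{1/k}$ as $q\to\infty$.

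If (\ref{detcond}) fails, there is $f>0$ such that no deterministic insertion of short updates with upper density below $f$ is mean-square stable.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the semigroup of positive multiples of products of matrices $e^{-t\mE_i}$, $t\ge0$. By Lemma~\ref{lem:brackets}, both facts above apply to $\mZ_i=-\mE_i$. By the Lie product formula, the closure of $\Sigma$ contains
\[
e^{t\mE_i}=e^t\exp\Big(-t\sum_{j\ne i}\mE_j\Big),\qquad t\ge0 .
\]
Hence $\Sigma$ is dense in $GL^+$. It therefore meets the nonempty open set $\{\mG^{-1}\mR_\circ:\mG\in{\rm int}\,\Sigma\}$, which proves $\mR_\circ\in\Sigma$. Moreover,
\[
e^{-t\mE_i}=\mI-\frac{1-e^{-tB_{ii}}}{B_{ii}}\,\mE_i
\]
is the matrix of a short update for $0<t\le\min\{\mu,1\}$. Splitting longer times, we obtain a list of short updates, of some length $L$, with product $c\mR_\circ$. The list is nonempty because $\mR_\circ\ne\mI$, and determinants give $0<c<1$.

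By (\ref{cycle}), the transition matrix over $k$ periods is $\pm c^k(\det\mA)^q\mI$. Under (\ref{detcond}) its norm is less than one. Thus $\mPhi[n]\to\mathbf{0}$, and $\mP[n]$ is bounded by a geometric series. The factor per iteration is $(c|\det\mA|^{q/k})^{1/(q+L)}$, which has the stated limit.

Conversely, each short update has determinant at least $b=1-\max_iB_{ii}>0$. If $|\det\mA|>1$, choose $f>0$ with $b^f|\det\mA|^{1-f}>1$. For any smaller density, $|\det\mPhi[n]|\to\infty$.
\end{proof}

Condition (\ref{old}) implies (\ref{detcond}). The latter also allows $\nu_{\cS}=0$. By continuity, it holds for some $\mu>2/\lambda_{\max}(\mH_{\cS})$ whenever $\mH_{\cS}$ has two distinct positive eigenvalues.

\section{LMS Estimation with Optimal Graph Sampling}

We return to a constant step-size and fix an integer budget $1\le M\le N$. Consider three classes of strategies.
\begin{enumerate}
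\item \emph{I.i.d.\ sampling.} The sets $\cS[n]$ are i.i.d., do not depend on the signal or the noise, and satisfy $\Ex|\cS[n]|\le M$. This includes the fixed sets of \cite{source} and the probabilistic sampling of \cite{optimal}.
\item \emph{Precomputed sampling.} The conditions are the same, except that the sets may have any joint distribution over time.
\item \emph{Data-driven sampling.} The set $\cS[n]$ is a possibly randomized function of $\by[0],\ldots,\by[n-1]$, with $|\cS[n]|\le M$.
\end{enumerate}
Number the vertices so that $B_{11}\ge\cdots\ge B_{NN}$. With $\mH_{\bp}=\sum_ip_i\mE_i$, define
\begin{align*}
\rho_1&=\max\{\lambda_{\min}(\mH_{\bp}):\bp\in[0,1]^N,\ \one^T\bp\le M\},\\
\rho_2&=\max_{|\cS|=M}\bar\lambda_{\cS}=\frac1k\sum_{i=1}^MB_{ii},\\
\rho_3&=\max_{|\cS|=M}\lambda_{\max}(\mH_{\cS}).
\end{align*}
Then $M/N\le\rho_1\le\rho_2\le\rho_3\le1$, where the first inequality comes from uniform probabilities.

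Take $\bx[0]=\mathbf{0}$ and $\sigma>0$. Let $\mathcal{E}[n]$ be the supremum of $\Ex\|\be[n]\|^2$ over band-limited signals with $\|\bx_0\|\le1$. The \emph{optimal settling time} $T_j(\mu)$ is the least $n$ for which some strategy of class $j$ achieves $\mathcal{E}[l]\le5\mu k\sigma^2$ for all $l\ge n$. The case $j=1$ of the next theorem expresses the rate known from \cite{optimal}, and is included for comparison.

\begin{theorem}\label{th:three}
For $0<\mu<1$, every strategy of class $j\in\{1,2,3\}$ satisfies $\mathcal{E}[n]\ge(1-\mu)^{2n\rho_j}$. As $\mu\to0$, with $\mB$, $M$ and $\mC_v$ fixed,
\begin{equation}\label{settle}
T_j(\mu)=\frac{\log(1/\mu)}{2\mu\rho_j}+O\Big(\frac1\mu\Big).
\end{equation}
For $j=2$, this is achieved by a deterministic schedule that never takes more than $M$ samples at an instant.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} In class 1, let $p_i$ be the probability of sampling $i$. Then $\Ex\be[n]=(\mI-\mu\mH_{\bp})^n\be[0]$, so $\mathcal{E}[n]\ge(1-\mu\rho_1)^{2n}$. In class 3, $\bv[n]$ is independent of $(\be[n],\cS[n])$, and (\ref{error}) gives
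\[
\Ex\|\be[n+1]\|^2\ge(1-\mu\rho_3)^2\,\Ex\|\be[n]\|^2.
\]
In both cases we conclude by (\ref{concave}). In class 2, condition on the schedule and average $\be[0]$ over an orthonormal basis. This gives $\mathcal{E}[n]\ge\Ex\|\mPhi[n]\|_F^2/k$. Since $\Ex\bar\lambda_{\cS[l]}\le\rho_2$, the claim follows from (\ref{converse}) and Jensen's inequality. Taking logarithms gives the lower bound in (\ref{settle}).

\emph{Upper bounds.} Put $\omega=(\mu k\sigma^2)^{1/2}$, and let $\mu$ be so small that $\omega\le1$ and $\mu\le\mu_0$. By (\ref{basic}), the noise contributes at most $\omega^2$ to the mean-square error of any schedule independent of it.

In class 1, sample independently with an optimal $\bp$. Since $\mH_{\cS}^2\preceq\mH_{\cS}$, we have $\Ex\mA[n]^2\preceq\mI-\mu(2-\mu)\mH_{\bp}$. Hence $\mathcal{E}[n]\le e^{-\mu(2-\mu)\rho_1n}+\omega^2$, which suffices.

In class 2, take $\cS=\{1,\ldots,M\}$ and the least $n$ for which the right side of (\ref{finite}) is at most $\omega$. Use the corresponding schedule, followed by $\cS$ forever. Then $\mathcal{E}[l]\le2\omega^2$ for $l\ge n$. This $n$ has the form (\ref{settle}), because $\mu^{1/d}\log(1/\mu)$ is bounded.

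In class 3, first sample each vertex $\lceil1/\mu\rceil$ times, one vertex per instant. This takes $n_0=N\lceil1/\mu\rceil$ instants. Let $\bar\by$ collect the sample means, and put $\hat\be=\mU^T(\bx[n_0]-\bar\by)$. Then
\[
\Ex\|\be[n_0]-\hat\be\|^2\le\omega^2,\qquad
(\Ex\|\hat\be\|^2)^{1/2}\le1+2\omega\le3.
\]
Let $\cS$ attain $\rho_3$, and let $\mR$ rotate $\hat\be$ into the top eigenspace of $\mH_{\cS}$. Apply Lemma~\ref{lem:steer} with $J=1$ and $q=\lceil\log(6/\omega)/(\mu\rho_3)\rceil$. It gives a schedule of length at most $n_1=q+K_2(\mu^{-1}+\mu^{1/d}q)$ whose transition matrix $\mW$ satisfies
\[
\|\mW\hat\be\|\le2(1-\mu\rho_3)^q\|\hat\be\|\le\frac{\omega}{3}\|\hat\be\|.
\]
There are finitely many schedules within this length and the budget. Use the first one satisfying this inequality, which is a measurable choice, and then use $\cS$ forever. Since $\|\mW\|\le1$, the triangle inequality gives $\Ex\|\mW\be[n_0]\|^2\le4\omega^2$. Theorem~\ref{th:noise}, applied conditionally on the first $n_0$ instants, yields $\mathcal{E}[l]\le5\omega^2$ for $l\ge n_0+n_1$. This time has the form (\ref{settle}).
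\end{proof}

The optimal precomputed design needs no combinatorial search: its sampling set consists of the $M$ vertices with the largest $B_{ii}$. The case $j=3$ is best read as a limit on what any sampling rule can do for recursion (\ref{lms}), since the auxiliary average in its proof already has mean-square error $O(\mu)$.

\section{Application to Low-Pass Graph Signals}

A low-pass band of a connected graph contains the constant signal. In that case the gain over probabilistic sampling has a closed form.

\begin{corollary}
If $\mB\one=\one$, then $\rho_1=M/N$ and
\begin{equation}\label{gain}
\lim_{\mu\to0}\frac{T_1(\mu)}{T_2(\mu)}=\frac{N}{kM}\sum_{i=1}^MB_{ii}.
\end{equation}
For $M<N$, this ratio exceeds one unless all $B_{ii}$ are equal. For $M<k<N$, its supremum over low-pass bands of connected weighted graphs is $N/k$, even if $\mB$ is required to have no zero entry.
\end{corollary}

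\begin{proof}
The unit vector $\bw=\mU^T\one/\sqrt N$ satisfies $\bw^T\mH_{\bp}\bw=\one^T\bp/N$. Thus $\rho_1=M/N$, and (\ref{gain}) follows from Theorem~\ref{th:three}. The numbers $B_{ii}$ have mean $k/N$ and are at most one. This gives the strict inequality and the bound $N/k$.

To approach the bound, take a $k$-dimensional subspace containing $\one$ and the indicator signals of $M$ vertices. Its projector has $M$ diagonal entries equal to one. Each $B_{ij}$ is analytic on the connected manifold of $k$-dimensional subspaces containing $\one$. No off-diagonal entry vanishes identically there: by permutation symmetry all of them would vanish, and $\mB\one=\one$ would force $\mB=\mI$. Also $B_{ii}\ge1/N$. An arbitrarily small perturbation thus gives a projector $\mB$ with no zero entry.

Finally, $N\mI-\one\one^T+(\mI-\mB)/2$ has zero row sums and negative off-diagonal entries, so it is the Laplacian of a connected weighted graph. Its eigenvalues are $0$ and $N$ on the range of $\mB$, and $N+1/2$ on the orthogonal complement. Hence $\mB$ is its low-pass projector of rank $k$.
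\end{proof}

As an example, take the path on three vertices, with $k=2$ and $M=1$. Here $\mB=\mI-\bw\bw^T$ with $\bw=(1,-2,1)^T/\sqrt6$, so $d=1$ and the diagonal entries are $5/6$, $1/3$ and $5/6$. No fixed sampling set within the budget gives convergence. The three optimal coefficients are $\rho_1=1/3$, $\rho_2=5/12$ and $\rho_3=5/6$.

\section{Conclusions}

Rare changes of the sampling set let graph LMS learn at the mean eigenvalue of the sampling matrix, with the same first-order steady-state error on average. They also remove the need for the sampling set to permit reconstruction. The resulting rate is optimal to first order, and the best sampling set is found by sorting the diagonal of the band projector.

The schedules need occasional access to every vertex, and they are computed from the exact values of $\mB$ and $\mu$. For fixed $d$, the constants are polynomial in $N/\beta$, but they are large, and the gain appears only after an initial phase of order $1/\mu$. We do not claim better tracking of a continuously drifting signal, or robustness of the rate to a graph mismatch. It remains open whether the $O(\mu^2)$ accuracy obtained for $d=1$ holds for every irreducible band.

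\end{document}
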